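\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}\mkern1mu}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\eave}{\epsilon^{\mathrm{AVE}}}

\begin{document}

\title{Direct Analysis of Explicit Averaging and Sign Averaging
in Comparison-Based Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A comparison-based optimizer has to order candidate solutions from noisy
evaluations, and it often does so by comparing averages of $K$ samples. The
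main theorem of Morinaga and Akimoto gives the probability that this
comparison is correct under $\alpha$-stable noise. We derive this probability
from the definition of a stable law by evaluating one characteristic function.
No auxiliary lemma, induction, or transformation rule for stable laws is used.
The calculation also shows that the original formula lacks a term proportional
to $\log K$ when $\alpha=1$ and the difference of two evaluations is skewed.
We prove the original formula wherever it is true, and the corrected formula
in the remaining case. Short proofs of the companion results on sign averaging
are given as well.
\end{abstract}

\section{Introduction}

Many search algorithms use objective function values only to decide which of
two solutions is better. When a query returns a noisy value $f(x;\eps)$, this
decision can be wrong. The usual remedy is explicit averaging: each solution
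is evaluated $K$ times, and the sample means are compared.

Heavy tails can defeat this remedy. Doerr and Sutton~\cite{doerr} demonstrated
this for Cauchy noise in a discrete domain. Morinaga and Akimoto~\cite{ma}
treated all stable laws. Their main result~\cite[Theorem~3]{ma} is an exact
formula for the \emph{order estimation probability} (OEP), the probability
that two solutions are ordered correctly. They also introduced sign averaging,
a majority vote over $K$ comparisons, and bounded its
OEP~\cite[Theorem~9]{ma}.

The proof of the main result in~\cite{ma} is the only one that we know of. It
imports the rules for sums and affine images of stable
variables~\cite{nolan}, extends them by induction, and follows the parameters
through a chain of intermediate variables. The rules themselves are
classically proved by multiplying characteristic functions~\cite{st,nolan}.
We use that same classical device, but only once: we standardize first and
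then treat all the noise terms together.

This paper contributes the following.
\begin{itemize}
\item In Section~\ref{sec:ave}, Theorem~\ref{thm:main} gives the OEP of
explicit averaging for all stable parameters, with a one-step proof. It is
\cite[Theorem~3]{ma} with one additional term, which vanishes unless
$\alpha=1$, $K>1$, and the comparison is skewed. Corollary~\ref{cor:K} shows
that the original formula is false in exactly that case. The term comes from
the logarithmic drift of $1$-stable averages, which is well known in
probability theory; see \cite[Section~1.2]{st} and \cite[Section~4]{chen}.
\item In Section~\ref{sec:sa}, Proposition~\ref{prop:mu} and
Theorem~\ref{thm:sa} recover the guarantees for sign averaging. A product of
two intervals replaces the convolution estimate of~\cite{ma}, and the standard
Bhattacharyya--Chernoff argument~\cite{bhatt,chernoff} replaces the appeal to
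Hoeffding's inequality.
\end{itemize}

\section{Averaging Analysis}\label{sec:ave}

The setting and most of the notation come from~\cite{ma}.

\subsection{Stable Distribution}

For $\alpha\in(0,2]$ and $t\neq0$, put
\begin{equation}
\omega(t)=\sign(t)\cdot
\begin{cases}
\tan(\pi\alpha/2), & \alpha\neq1,\\
-\frac{2}{\pi}\log|t|, & \alpha=1.
\end{cases}
\end{equation}
The parameterization in \cite[Definition~1]{ma} then fits in one formula.

\begin{definition}[Stable distribution]\label{def:stable}
For $\beta\in[-1,1]$, $\gamma>0$, and $\delta\in\R$, we write
$X\sim\bm S(\alpha,\beta,\gamma,\delta)$ if, for all $t\neq0$,
\begin{equation}\label{eq:cf}
\E[e^{\iu tX}]
=\exp\bigl(-|\gamma t|^\alpha(1-\iu\beta\omega(t))+\iu\delta t\bigr).
\end{equation}
\end{definition}

Besides this definition, we need two textbook facts. A characteristic function
determines its law. If it is integrable, as \eqref{eq:cf} is, then the law has
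a density, given by Fourier inversion.

\subsection{Problem Statement}

\begin{assumption}[Linearity in the noise]\label{asm:f}
There are functions $h,g_1,\dots,g_M:\R^D\to\R$ such that
$f(x;\eps)=h(x)+\sum_{m=1}^M g_m(x)\epsilon_m$.
\end{assumption}

\begin{assumption}[Stable noise]\label{asm:noise}
The coordinates of $\eps$ are independent, and
$\epsilon_m\sim\bm S(\alpha,\beta_m,\gamma_m,\delta_m)$.
\end{assumption}

Independence is implicit in~\cite{ma}; see Section~\ref{sec:hyp}. The ground
truth is $f(x;\Delta)$, where $\Delta=(\delta_1,\dots,\delta_M)$.

\subsection{OEP}

Fix two solutions $x_1,x_2$ and a sample size $K\geq1$. Let $\eps_{i,k}$
($i=1,2$; $k=1,\dots,K$) be independent copies of $\eps$. The true and the
observed difference are
\begin{align}
d&=f(x_1;\Delta)-f(x_2;\Delta),\\
\widehat d&=\frac1K\sum_{k=1}^K
\bigl(f(x_1;\eps_{1,k})-f(x_2;\eps_{2,k})\bigr).
\end{align}

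\begin{definition}[OEP of explicit averaging]
With $\eta=\sign(d)$, the OEP is $P_K=\Pr[\sign(\widehat d)=\eta]$.
\end{definition}

One comparison involves $2M$ noise terms, with coefficients
\begin{equation}
c_m=g_m(x_1),\qquad c_{M+m}=-g_m(x_2).
\end{equation}
Set $\beta_{M+m}=\beta_m$ and $\gamma_{M+m}=\gamma_m$. Every sum over $j$
below runs over the indices with $c_j\neq0$. We suppose that there is such an
index, since otherwise $\widehat d=d$ and $P_K=1$. Define
\begin{align}
\gamma''&=\Bigl(\sum_j|c_j\gamma_j|^\alpha\Bigr)^{1/\alpha},
\qquad w_j=\Bigl|\frac{c_j\gamma_j}{\gamma''}\Bigr|^\alpha,\\
\beta''&=\sum_j w_j\beta_j\sign(c_j),\\
\delta''&=-\frac2\pi\sum_j\beta_j\gamma_jc_j\log|c_j|.
\end{align}
The weights $w_j$ sum to one, so $|\beta''|\leq1$. The constants
$\beta'',\gamma'',\delta''$ are those of \cite[(13)--(15)]{ma}, with
\cite[(10)--(12)]{ma} substituted. None of them depends on $K$.

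We can now state the main result, which is proved in
Appendix~\ref{app:main}.

\begin{theorem}[OEP under stable noise]\label{thm:main}
Suppose that Assumptions~\ref{asm:f} and~\ref{asm:noise} hold. Let
$\eave\sim\bm S(\alpha,\beta'',1,\delta_0)$, where
\begin{equation}
\delta_0=\Bigl(\frac{\delta''}{\gamma''}
+\frac2\pi\beta''\log\gamma''\Bigr)\ind{\alpha=1},
\end{equation}
and let $b_K=\frac2\pi\beta''\log(K)\,\ind{\alpha=1}$. If $\eta\neq0$, then
\begin{equation}\label{eq:oep}
P_K=\Pr\Bigl[-\eta\,\eave<\frac{K^{1-1/\alpha}|d|}{\gamma''}+\eta b_K\Bigr].
\end{equation}
If $\eta=0$, then $P_K=0$.
\end{theorem}

Deleting $\eta b_K$ from \eqref{eq:oep} gives the statement of
\cite[Theorem~3]{ma}. The two statements therefore coincide if $\alpha\neq1$,
if $\beta''=0$, or if $K=1$. The condition $\beta''=0$ holds for additive
noise of any skewness, and for symmetric noise. In particular, if all
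$\beta_m$ vanish, then $P_K$ for $\eta\neq0$ is the distribution function of
$\bm S(\alpha,0,1,0)$ at $K^{1-1/\alpha}|d|/\gamma''$, as in
\cite[Corollary~4]{ma}.

The next corollary, proved in Appendix~\ref{app:K}, describes the effect of
resampling and shows that the correction is unavoidable.

\begin{corollary}[Effect of the sample size]\label{cor:K}
In the setting of Theorem~\ref{thm:main}, let $\eta\neq0$.
\begin{itemize}
\item If $\alpha>1$, then $P_K$ is nondecreasing and tends to $1$.
\item If $\alpha<1$, then $P_K$ is nonincreasing.
\item If $\alpha=1$, then $P_K$ is constant when $\beta''=0$, increases
strictly to $1$ when $\eta\beta''>0$, and decreases strictly to $0$ when
$\eta\beta''<0$.
\end{itemize}
Moreover, \eqref{eq:oep} remains true with $\eta b_K$ deleted if and only if
$b_K=0$.
\end{corollary}

Thus averaging need not be neutral at $\alpha=1$. As an example, take the
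multiplicative noise $f(x;\eps)=h(x)(1+\epsilon_1)$ with
$\epsilon_1\sim\bm S(1,-1,1,0)$, and let $h(x_1)=2$ and $h(x_2)=1$. Then
$\eta=1$, $(c_1,c_2)=(2,-1)$, and $\beta''=-1/3$. As $K$ grows, explicit
averaging returns the wrong order with probability tending to one.

\section{Sign Averaging}\label{sec:sa}

Sign averaging estimates the order of the medians. In this section,
Assumptions~\ref{asm:f} and~\ref{asm:noise} are dropped.

\subsection{Problem Statement}

For a random variable $X$ with distribution function $F$, let $\med(X)$ be
the midpoint of $\sup\{t:F(t)<1/2\}$ and $\inf\{t:F(t)>1/2\}$. Since
$F(t)\leq1/2$ for every $t<\med(X)$,
\begin{equation}\label{eq:med}
\Pr[X\geq\med(X)]\geq1/2.
\end{equation}
Write $Y_i=f(x_i;\eps_{i,1})$ and $Y=Y_1-Y_2$. Let $F_i$ be the distribution
function of $Y_i$, and let $m_i=\med(Y_i)$. The hypotheses of~\cite{ma},
imposed on every pair $(x_1,x_2)$, read as follows.

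\begin{assumption}[Additive medians]\label{asm:add}
$\med(Y)=m_1-m_2$.
\end{assumption}

\begin{assumption}[Regularity at the median]\label{asm:reg}
Each $F_i$ has a strictly positive derivative at $m_i$.
\end{assumption}

\subsection{OEP}

\begin{definition}[OEP of sign averaging]
Let $\eta_{\mathrm{med}}=\sign(m_1-m_2)$ and
$V_k=\sign(f(x_1;\eps_{1,k})-f(x_2;\eps_{2,k}))$. The OEP is
$Q_K=\Pr[\sign(V_1+\dots+V_K)=\eta_{\mathrm{med}}]$.
\end{definition}

The mean of a vote is $\mu=\E[\sign(Y)]$. The following statement is
\cite[Proposition~8]{ma}. Our proof is in Appendix~\ref{app:mu}.

\begin{proposition}[Mean of a vote]\label{prop:mu}
Under Assumption~\ref{asm:add}, $\mu\,\eta_{\mathrm{med}}\geq0$. The
inequality is strict if, in addition, Assumption~\ref{asm:reg} holds and
$\eta_{\mathrm{med}}\neq0$.
\end{proposition}

The next bound is a slight sharpening of \cite[Theorem~9]{ma}. It is proved in
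Appendix~\ref{app:sa}.

\begin{theorem}[OEP of a majority vote]\label{thm:sa}
If Assumption~\ref{asm:add} holds and $\eta_{\mathrm{med}}\neq0$, then
\begin{equation}
Q_K\geq1-(1-\mu^2/2)^K\geq1-\exp(-K\mu^2/2).
\end{equation}
\end{theorem}

If Assumption~\ref{asm:reg} also holds, then $\mu\neq0$. For $\rho\in(0,1)$,
any $K\geq2\mu^{-2}\log\frac1{1-\rho}$ then gives $Q_K\geq\rho$, which is
\cite[Corollary~10]{ma}.

\section{Discussion}

\subsection{Comparison with the Earlier Proofs}

The proof of the main theorem in \cite[Appendices~A and~B]{ma} begins with the
imported transformation rules and an induction on the number of summands. It
then computes stable parameters at five stages: one coordinate, one query, the
difference of two queries, the average, and the standardized average. A case
distinction on $\eta$ follows. The term $b_K$ is lost at the fourth stage,
where the logarithmic shift caused by the factor $1/K$ is left out.

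Appendix~\ref{app:main} computes only the last of these five laws. After
standardization, the characteristic exponent is a convex combination with the
weights $w_j$. The scale is therefore $1$, the skewness is a weighted mean,
and $K$ can survive only inside the logarithm in $\omega$.

For Proposition~\ref{prop:mu}, the argument in \cite[Appendix~G]{ma} estimates
a Lebesgue--Stieltjes convolution. It invokes symmetry of $Y$ about its
median, as well as continuity and strict monotonicity of $F_i$ near $m_i$.
These properties are not among the assumptions, and Appendix~\ref{app:mu} does
not use them.

\subsection{Implicit Hypotheses}\label{sec:hyp}

Two conditions of Section~\ref{sec:ave} are used in~\cite{ma} without being
listed as assumptions. The first is $\gamma''>0$, without which
\eqref{eq:oep} is undefined. The second is independence of the coordinates of
$\eps$, without which the theorem fails. To see this, take $\alpha=2$, $M=2$,
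$\epsilon_1=\epsilon_2$, $g_1\equiv1$, and $g_2\equiv-1$. The noise cancels,
so $P_K=1$, whereas the right-hand side of \eqref{eq:oep} is a normal
distribution function at a finite point.

\section{Conclusion}

The OEP of explicit averaging under stable noise follows from one product of
characteristic functions. This confirms the formula of Morinaga and Akimoto
for $\alpha\neq1$ and for unskewed comparisons at $\alpha=1$. For skewed
comparisons at $\alpha=1$, the formula needs a $\log K$ term, which drives the
OEP to $0$ or $1$. Their Proposition~8, Theorem~9, and Corollary~10 on sign
averaging hold as stated, with elementary proofs.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Put $s=K^{1/\alpha-1}\gamma''$ and $a_j=c_j/(Ks)$, so that
$K|a_j\gamma_j|^\alpha=w_j$. By Assumptions~\ref{asm:f} and~\ref{asm:noise},
\begin{equation}
\widehat d=d+sZ,\qquad Z=\sum_{k=1}^K\sum_j a_jX_{j,k},
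\end{equation}
where the $X_{j,k}\sim\bm S(\alpha,\beta_j,\gamma_j,0)$ are the independent
coordinates of $(\eps_{1,k}-\Delta,\eps_{2,k}-\Delta)$. The definition of
$\omega$ gives
\[
\omega(at)=\sign(a)\,\omega(t)+\ind{\alpha=1}\,\omega(a)\sign(t)
\]
for $a,t\neq0$. Multiplying the characteristic functions \eqref{eq:cf}, we
obtain
\begin{align*}
\E[e^{\iu tZ}]
&=\exp\Bigl(-|t|^\alpha\sum_j w_j\bigl(1-\iu\beta_j\omega(a_jt)\bigr)\Bigr)\\
&=\exp\bigl(-|t|^\alpha(1-\iu\beta''\omega(t))+\iu\ell t\bigr),
\end{align*}
where $\ell=\ind{\alpha=1}\sum_j w_j\beta_j\omega(a_j)$. For $\alpha=1$,
\[
\ell=-\frac2\pi\sum_j\frac{\beta_j\gamma_jc_j}{\gamma''}
\log\frac{|c_j|}{K\gamma''}
=\frac{\delta''}{\gamma''}+\frac2\pi\beta''\log(K\gamma'').
\]
Thus $\ell=\delta_0+b_K$ for every $\alpha$, and $Z$ has the law of
$\eave+b_K$.

If $\eta\neq0$, the event $\sign(d+sZ)=\eta$ is $-\eta Z<|d|/s$, which gives
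\eqref{eq:oep}. If $\eta=0$, it is $Z=0$, which has probability zero because
$Z$ has a density.
\end{proof}

\section{Proof of Corollary~\ref{cor:K}}\label{app:K}
\begin{proof}
The distribution function $G$ of $-\eta\,\eave$ is continuous and does not
depend on $K$. By \eqref{eq:oep},
\[
P_K=G\bigl(K^{1-1/\alpha}|d|/\gamma''+\eta b_K\bigr).
\]
All the claims follow once $G$ is shown to be strictly increasing for
$\alpha=1$. In that case the characteristic function $\varphi$ of $G$
satisfies $|\varphi(t)|=e^{-|t|}$. The density
$z\mapsto\frac1{2\pi}\int e^{-\iu tz}\varphi(t)\,\mathrm dt$ is then
holomorphic in the strip $|\operatorname{Im}z|<1$. It is not identically zero,
so it cannot vanish on an interval.
\end{proof}

\section{Proof of Proposition~\ref{prop:mu}}\label{app:mu}
\begin{proof}
There is nothing to prove if $m_1=m_2$. Otherwise, exchange $x_1$ and $x_2$ if
necessary so that $u=(m_1-m_2)/2>0$. Assumption~\ref{asm:add} and
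\eqref{eq:med} give $\Pr[Y\geq2u]\geq1/2$. If $Y_1\in(m_1-u,m_1]$ and
$Y_2\in(m_2,m_2+u]$, then $0<Y<2u$. Hence, by independence,
\begin{align*}
\mu&\geq2\Pr[Y>0]-1\geq2\Pr[0<Y<2u]\\
&\geq2\bigl(F_1(m_1)-F_1(m_1-u)\bigr)\bigl(F_2(m_2+u)-F_2(m_2)\bigr).
\end{align*}
Both factors are nonnegative. If one of them vanishes, the corresponding $F_i$
is constant on an interval with endpoint $m_i$, which
Assumption~\ref{asm:reg} excludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:sa}}\label{app:sa}
\begin{proof}
Again we may take $m_1>m_2$. Let $p$, $q$, and $r$ be the probabilities that a
vote equals $1$, $-1$, and $0$. Proposition~\ref{prop:mu} gives
$\mu=p-q\geq0$. A sequence of votes with $a$ entries $1$ and $b$ entries $-1$
gives the wrong answer exactly when $a\leq b$. Since $q\leq\sqrt{pq}$, its
probability is then
\[
(pq)^aq^{b-a}r^{K-a-b}\leq(\sqrt{pq})^{a+b}r^{K-a-b},
\]
with the convention $0^0=1$. Summing the right-hand side over all $3^K$
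sequences yields
\[
1-Q_K\leq(2\sqrt{pq}+r)^K=\bigl(1-(\sqrt p-\sqrt q)^2\bigr)^K.
\]
Finally, $(\sqrt p+\sqrt q)^2\leq2$ implies
$(\sqrt p-\sqrt q)^2\geq\mu^2/2$, and $1-\mu^2/2\leq e^{-\mu^2/2}$.
\end{proof}

\end{document}
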